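\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newenvironment{pf}{\begin{proof}}{\end{proof}}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Dir}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\pr}{Prob}
\DeclareMathOperator{\Ent}{Ent}

\title{Maintenance of Near-Optimal Algebraic Connectivity by Random Local Swaps in Regular Networks under Full-Knowledge Attack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies whether blind local rewiring can protect the algebraic connectivity of a network from an attacker who sees the whole topology and every past random choice. Neighboring agents swap links at random, and the neighbors of a removed agent pair up at random. We assume a fixed even degree $k\geq4$, a uniformly random initial $k$-regular graph, and that each attack is repaired before the next one begins. We prove that the algebraic connectivity then stays above $k-2\sqrt{k-1}-\eps$, the asymptotically best value for degree $k$, with an explicit failure probability. It suffices that the whole network makes polylogarithmically many swap attempts per attack. In particular, an attacker who removes $n/\operatorname{polylog}N$ of the $n$ current agents per round can shrink the network from $N$ to $\operatorname{polylog}N$ agents, and with probability tending to one the bound is never violated. Insertions and bursts of attacks are also covered, over a finite time horizon. The proof combines a weighted count of subgraphs, which a choice of victim can hardly increase, with a logarithmic Sobolev inequality for the swaps.
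\end{abstract}

\section{Introduction}\label{sec:intro}

The algebraic connectivity $\lambda_2$ of a communication graph bounds both the speed of consensus and the number of links that must fail before a group of agents is cut off. If every agent has $k$ links, then $\lambda_2\leq k-2\sqrt{k-1}+o(1)$ as the network grows~\cite{nilli}, and a uniformly random $k$-regular graph attains this value up to $o(1)$~\cite{friedman}. It is therefore natural to let the agents randomize their own links.

The standard local move for this purpose is the swap, or flip, of Mahlmann and Schindelhauer~\cite{ms}, in which two adjacent agents exchange one neighbor each. In an undisturbed network, random swaps mix in polynomial time~\cite{feder,cdgh}, and they produce an expander much sooner if the degree grows with the size~\cite{allenzhu,giakkoupis}. Yaz{\i}c{\i}o\u{g}lu \emph{et al.}~\cite{yes} combined swaps with degree balancing. Zhao \emph{et al.}~\cite{zhao} made the degree a design parameter, with the stated goal of reaching $k-2\sqrt{k-1}$ and keeping it under attack. Their attacker knows the topology and uses the Fiedler vector to choose which agent to remove. Their convergence theorems concern a fixed set of agents, and their evidence under attack is numerical.

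Such an attacker is hard to analyze because the graph does not remain uniformly random. Each choice of victim depends on the graph, and the resulting bias can accumulate. The peer-to-peer literature mostly avoids this by restricting what the attacker knows. The random overlays of~\cite{lawsiu,cdg} are analyzed for departures that do not depend on the topology. The protocols of~\cite{augustine,cruciani} tolerate $n/\operatorname{polylog}n$ changes per round by an oblivious attacker and keep an expander on most of the agents. In~\cite{gotte} the attacker sees the topology with a delay. A fully informed attacker is handled by DEX~\cite{dex}, which simulates an explicit expander on virtual nodes and guarantees a constant spectral gap, with $O(\log n)$ recovery time per attack. None of these results gives the bound $k-2\sqrt{k-1}-\eps$ against a fully informed attacker.

\textbf{The main contribution of this paper} is a proof that random swaps, together with a random pairing of the neighbors of each removed agent, maintain $\lambda_2\geq k-2\sqrt{k-1}-\eps$ against every attacker with full knowledge of the past (Theorem~\ref{thm:main}). The result holds for each fixed even $k\geq4$, from a uniformly random initial graph, provided that attacks are repaired one at a time. The attacker may remove or insert agents at a rate within a polylogarithmic factor of the total swap rate of the network. With high probability the bound holds for the whole graph after every single step, over a horizon given in the theorem. The agents never estimate the spectrum or look for bottlenecks, and swaps and pairings use only two-hop information.

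The proof rests on one observation. A path through a removed agent becomes one link shorter, but it survives the random pairing only with probability $1/(k-1)$, unless the agent lies in a triangle. Hence, if a subgraph with $\ell$ nodes is given weight about $(k-1)^{-\ell}$, the attacker gains almost nothing in expectation, whichever victim it picks. Swaps, in contrast, steadily reduce this weight. This excludes small dense subgraphs. Obstructions on larger scales are so unlikely under the uniform distribution that the attacker cannot bias the graph enough to produce them.

Several ingredients are borrowed. The pairing and insertion moves are those of~\cite{cdg}; see also~\cite{lawsiu}. The role of small dense subgraphs was identified by Friedman~\cite{friedman}, and the delocalization of eigenvectors in their absence is used in~\cite{alon}. Simulating a long-range exchange by swaps along a path goes back to~\cite{feder,cdgh}. We also use the IMS localization formula~\cite{ims} and the results quoted in Section~\ref{sec:prelim}.

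\textbf{Structure of the paper.} Section~\ref{sec:prelim} collects notation and known results. Section~\ref{sec:protocol} describes the protocol and the attacker, and states and proves the main theorem. Section~\ref{sec:resilience} applies it to specific attacks and compares it with earlier guarantees. Section~\ref{sec:conclusions} lists the questions left open.

\section{Preliminaries on graph theory and networks}\label{sec:prelim}

Throughout, $k\geq4$ is a fixed even integer, and
\[
q=k-1,\qquad \rho=2\sqrt q,\qquad r=\big\lfloor\tfrac32(\sqrt q-1)\big\rfloor\geq1 .
\]
Let $\Omega_n$ be the set of simple $k$-regular graphs on the nodes $1,\ldots,n$, and let $\pi_n$ be the uniform distribution on it. For $\G\in\Omega_n$ with adjacency matrix $A$, let $\mu(\G)$ be the norm of $A$ on the vectors orthogonal to the all-ones vector. The algebraic connectivity satisfies $\lambda_2\geq k-\mu(\G)$. At least $\lambda_2|S|/2$ edges leave any set $S$ of at most $n/2$ nodes. We write $e(S)$ for the number of edges inside $S$.

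For a graph $H$, let $|H|$ be its number of nodes. Its \emph{excess} $\chi(H)$ is its number of edges minus $|H|$. Its \emph{core} is what remains after repeatedly deleting nodes of degree at most one. A walk is \emph{non-backtracking} if it never reverses the edge just used, and its length is its number of edges. The letters $C$ and $c$ denote positive constants that depend only on $k$ and on the accuracy $\eps$, and may change from line to line.

In the \emph{pairing model}, each node has $k$ half-edges. The $kn$ half-edges are listed in a uniformly random order $\sigma$, and those in positions $2i-1$ and $2i$ are joined.

\begin{prop}[\cite{bollobas,friedman}]\label{pro:pairing}
The pairing model gives a simple graph with probability tending to a positive constant, and conditionally on this the graph has law $\pi_n$. In particular, $|\Omega_n|$ is of order $(kn-1)!!/(k!)^n$. For every $\eps>0$, $\pi_n(\mu\leq\rho+\eps)\to1$.
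\end{prop}

The non-backtracking matrix $B$ is indexed by directed edges and records which edge may follow which. For a connected $k$-regular graph it is unitarily similar to a block diagonal matrix with the following blocks~\cite[Proposition 3.1]{lp}. One block is $q$ and corresponds to the constant vector. The others are bounded triangular blocks of size at most two, whose diagonal entries are $\pm1$ or roots of $z^2-\mu_iz+q$, where $\mu_i$ is a nontrivial eigenvalue of $A$. Taking powers gives the next statement.

\begin{prop}\label{pro:walks}
There is $C_0=C_0(k)$ such that the following holds with $L=\lceil C_0\ln N\rceil$. If $\G\in\Omega_n$, $n\leq N$, $\mu(\G)\leq(k+\rho)/2$ and $\ell\geq L/3$, then the number of non-backtracking walks of length $\ell$ with prescribed first and last directed edges lies between $q^{\ell-1}/(2kn)$ and $2q^{\ell-1}/(kn)$.
\end{prop}

\begin{prop}[Ihara--Bass formula~\cite{bass}]\label{pro:ihara}
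For a finite connected graph $H$ with degree matrix $D$,
\[
\det(I-zB)=(1-z^2)^{\chi(H)}\det\big(I-zA+z^2(D-I)\big).
\]
\end{prop}

\begin{prop}\label{pro:perm}
Let $\sigma$ be a uniformly random permutation of $m$ objects.
\begin{itemize}
\item[(i)] \emph{(Talagrand~\cite[Theorem 5.1]{talagrand})} For a nonempty set $\mathcal A$ of permutations, let
\[
d(\sigma,\mathcal A)=\sup_{\alpha\geq0,\ \norm{\alpha}_2\leq1}\ \min_{\sigma'\in\mathcal A}\sum_{i:\,\sigma(i)\neq\sigma'(i)}\alpha_i .
\]
Then $\pr(\mathcal A)\pr(d(\sigma,\mathcal A)\geq x)\leq e^{-x^2/16}$ for all $x\geq0$.
\item[(ii)] \emph{(\cite{dsc,leeyau})} Let $\sigma'$ be obtained from $\sigma$ by exchanging two independent uniformly random positions. For every real function $\phi$,
\[
\Ent(\phi^2):=\Ex\Big[\phi^2\ln\frac{\phi^2}{\Ex\phi^2}\Big]\leq Cm\ln m\ \Ex\big(\phi(\sigma)-\phi(\sigma')\big)^2 .
\]
\end{itemize}
\end{prop}

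\section{Proposed distributed protocol}\label{sec:protocol}

\subsection{Operations, attack model and main result}

Let $N$ be an upper bound on the number of agents, and let $L$ be as in Proposition~\ref{pro:walks}. The \emph{SAP-REG Protocol} (Swap And Pair in REGular graphs) consists of three operations.
\begin{itemize}
\item \textbf{Swap (S)}: a non-backtracking walk $(u',u,v,v')$ is chosen uniformly at random. It is \emph{admissible} if neither $u'v$ nor $uv'$ is an edge. In that case, with probability $1/2$, the edges $u'u$ and $vv'$ are replaced by $u'v$ and $uv'$. We call $uv$ the \emph{hub}, and we call the operation an \emph{attempt} whether or not the graph changes.
\item \textbf{Pair (P)}: after a node is removed, its $k$ former neighbors draw a perfect matching among themselves, uniformly from those that contain no existing edge. They open the $k/2$ links of this matching.
\item \textbf{Insert (I)}: a new node $x$ launches $k/2$ independent non-backtracking random walks of length $L$ from a contact node, and repeats this until their last edges are pairwise disjoint. These edges are deleted and their $k$ endpoints are linked to $x$.
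\end{itemize}
Operation (S) is an asynchronous form of Rule~1 of the CFOR-REG Protocol in~\cite{zhao}. It can be implemented with independent Poisson clocks at the agents. Accordingly, an attempt in a network of $n$ nodes is said to last $1/n$ \emph{rounds}. Only (I) requires knowledge of $N$.

The network evolves in steps $t=0,1,2,\ldots$, and $\G(t)$ has $n(t)$ nodes. At each step the attacker either lets one swap attempt take place or makes one \emph{attack}. An attack is the removal of a node of its choice, followed by (P), or the insertion of a node at a contact of its choice, followed by (I). Attacks take no time on the scale of rounds. As in the self-healing model of~\cite{dex}, each operation is completed before the next step begins.

\begin{defn}\label{def:attacker}
Let $\Upsilon$ be a positive integer. The \emph{backlog} $b(t)$ starts at $0$, increases by $\Upsilon$ at each attack, and decreases by $1$ at each swap attempt unless it is $0$. An attacker is \emph{$\Upsilon$-limited} if $b(t)\leq n(t)\leq N$ for all $t$. Its decisions may depend arbitrarily on the entire past, including all random choices already made by the agents, but not on their future random choices.
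\end{defn}

Thus the attacker may make about $n/\Upsilon$ attacks per round, and may make about that many in a row with no swap in between.

\begin{thm}\label{thm:main}
For every even $k\geq4$ and every $\eps>0$ there are $C$ and $N_0$ with the following property. Let $N\geq N_0$, $\ln^{23}N\leq\Upsilon\leq n(0)\leq N$ and $R\geq1$. Let $\G(0)$ be uniformly distributed over the connected graphs in $\Omega_{n(0)}$, and run the SAP-REG Protocol for $R$ rounds against any $\Upsilon$-limited attacker. With probability at least
\[
1-CR\left(\frac{\ln^{20}N}{\Upsilon}\right)^{r+1/2},
\]
all operations can be carried out, and at every step $\G(t)$ is a simple $k$-regular graph with
\[
\mu(\G(t))\leq2\sqrt{k-1}+\eps,\qquad\text{and hence}\qquad\lambda_2(t)\geq k-2\sqrt{k-1}-\eps .
\]
\end{thm}

The rest of this section proves the theorem. We assume, as we may, that $\eps\leq(k-\rho)/2$ and that $N$ is large. Definition~\ref{def:attacker} forces $n(t)\geq\Upsilon$, so all graphs below have $\Upsilon\leq n\leq N$ nodes. We set
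\[
y=\Upsilon/L^{20},\qquad w=L^{-3},\qquad s=s_n=\lfloor nL^{10}/\Upsilon\rfloor ,
\]
so that
\begin{equation}\label{eq:param}
cL^3\leq y\leq n/L^{20},\qquad L^{10}\leq s\leq Cn/L^{13},\qquad ys/n\leq L^{-10}.
\end{equation}

\subsection{A weighted count of subgraphs}

A \emph{pattern} is a nonempty subgraph $H$ of $\G$ with minimum degree at least two. It need not be induced or connected. Its nodes of degree at least three are \emph{branch nodes}. A \emph{thread} is a connected component of the graph obtained from $H$ by deleting the branch nodes. It is \emph{long} if it has more than $L$ nodes. A \emph{chord} of $H$ is an edge of $\G$ outside $H$ with both ends in $H$. Let $o(H)$ be the number of components of $H$ that are cycles.

For a real parameter $a$, put $\theta=e^a/q$ and define
\[
W_a(H)=y^{\chi(H)}\,w^{o(H)}\,\theta^{|H|}\,\Psi(H),\qquad
\Psi(H)=\prod_{\text{threads }T}\psi(|T|),\qquad
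\psi(\ell)=\min\{1,e^{4-4\ell/L}\}.
\]
The empty graph has weight $1$. Our potential and its derivative in $a$ are
\[
Z_a(\G)=\sum_{|H|\leq s}W_a(H),\qquad Z'_a(\G)=\sum_{|H|\leq s}|H|\,W_a(H),
\]
where the sums run over patterns. Since $e^x\geq1+x$,
\begin{equation}\label{eq:convex}
Z_{a+x}\geq Z_a+xZ'_a\qquad\text{for all real }x .
\end{equation}
When $a\in[1/L,2/L]$ is fixed, we drop it from the notation. The weights then have three elementary properties.
\begin{itemize}
\item[(W1)] $(q\theta)^\ell\psi(\ell)\leq e^4e^{-2\ell/L}$. Also, $\psi$ is nonincreasing and $\psi(\ell+\ell')\leq\psi(\ell)\psi(\ell')$.
\item[(W2)] $\psi(\ell)$ equals $e^{-4\ell/L}$ times a factor in $[1,e^4]$. Hence changing a bounded number of edges of a pattern changes $\Psi$ by a bounded factor.
\item[(W3)] Let $H^+$ be obtained from $H$ by adding a chord, or by adding a triangle that meets $H$ but is not contained in it. Then $W(H)\leq(C/y)W(H^+)$. Indeed, the excess increases, $o$ does not increase, and (W2) applies.
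\end{itemize}

We also need a quantity that measures the spectrum on spread-out vectors. Fix a constant $\gamma$ with $k(\pi/2\gamma)^2\leq\eps/4$, put $\tau=e^\gamma/\sqrt s$, and let
\[
\Lambda(\G)=\max\Big\{\Big|g^\top Ag-\frac kn\Big(\sum_vg_v\Big)^2\Big|-\rho\norm g_2^2\ :\ \norm g_2\leq1,\ \norm g_\infty\leq\tau\Big\}.
\]

\begin{defn}
Let $Z^*(\G)=\sum_{|H|\leq2s}W_{3/L}(H)$. A graph is \emph{typical} if $Z^*\leq e^{s/(2L)}$ and $\Lambda\leq\eps/4$. It is \emph{good} if it is typical and $Z_{1/L}\leq y^{r+1/2}$.
\end{defn}

In a typical graph the truncation at size $s$ is harmless, because for $a\leq2/L$
\begin{equation}\label{eq:top}
\sum_{s<|H|\leq s+3}W_a(H)\leq e^{-s/L}Z^*\leq N^{-2}.
\end{equation}

\begin{lem}[Uniformly random graphs]\label{lem:typical}
$\Ex_{\pi_n}Z^*\leq C$, and $\pi_n(\text{not typical})\leq Ce^{-cs/L}$.
\end{lem}

\begin{pf}
By Proposition~\ref{pro:pairing} we may work in the pairing model, at the cost of a constant factor. A pattern with at most $2s$ nodes has at most $ks$ edges. A prescribed set of $j\leq ks$ pairs occurs with probability at most $\nu^{-j}$, where $\nu=kn-2ks$. By \eqref{eq:param}, $kn/\nu\leq e^{1/(2L)}$.

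A node of degree two, with its incoming and outgoing half-edges, can be chosen in at most $nkq$ ways. With $\theta=e^{3/L}/q$ we have
\[
\sum_{\ell\geq0}(\theta nkq/\nu)^\ell\psi(\ell)\leq e^4\sum_{\ell\geq0}e^{-\ell/(2L)}\leq CL .
\]
So a path joining two prescribed half-edges contributes at most $CL/n$ to the expected weight, and the cycle components together contribute a factor at most $e^{CwL}\leq C$.

A pattern of excess $\chi\geq1$ has $p\leq2\chi$ branch nodes, joined by $p+\chi$ paths. The branch nodes and their used half-edges can be chosen in at most $(2^kn)^p/p!$ ways. These half-edges can be matched into ends of paths in at most $2^{p+\chi}(p+\chi)!$ ways. As $\chi\leq ks$, the patterns of excess $\chi$ contribute at most
\[
Cy^\chi\sum_{p\leq2\chi}(2^kn)^p\,\frac{(p+\chi)!}{p!}\Big(\frac{CL}n\Big)^{p+\chi}\leq\Big(\frac{CyL^3\chi}n\Big)^\chi\leq(CL^{-7})^\chi .
\]
This proves $\Ex Z^*\leq C$. Markov's inequality then bounds the probability that $Z^*>e^{s/(2L)}$.

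Let $\mathcal A$ be the set of orderings that give a simple graph with $\mu\leq\rho+\eps/8$. Then $\pr(\mathcal A)\geq c$, and $\Lambda\leq\eps/8$ on $\mathcal A$. Given any ordering $\sigma$, let $g$ attain $\Lambda(\sigma)$, where a loop contributes $2$ to the diagonal of $A$. To both positions of a pair that joins $u$ and $v$, assign the number $\alpha_i=g_u^2+g_v^2$. Then $\norm\alpha_2^2\leq4k\tau^2$.

For another ordering $\sigma'$, consider the pairs of positions on which $\sigma$ and $\sigma'$ differ. They hold the same set of half-edges in both orderings. Since $2|g_ug_v|\leq g_u^2+g_v^2$, the two values of $g^\top Ag$ differ by at most $2\sum_{i:\sigma(i)\neq\sigma'(i)}\alpha_i$. Therefore
\[
\Lambda(\sigma)\leq\eps/8+4\sqrt k\,\tau\,d(\sigma,\mathcal A).
\]
Proposition~\ref{pro:perm}(i) gives $\pr(\Lambda>\eps/4)\leq Ce^{-c/\tau^2}\leq Ce^{-cs}$.
\end{pf}

\begin{lem}[Spectrum of good graphs]\label{lem:spectrum}
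If $\G$ is good, then $\mu(\G)\leq\rho+\eps$, and (P) can be carried out after the removal of any node.
\end{lem}

\begin{pf}
\emph{Step 1: small sets are sparse.} Let $|S|\leq s$. Let $H$ be the core of the subgraph induced by $S$, without its cycle components. Then $\chi(H)\geq e(S)-|S|$. If $H$ is nonempty, then $y^{\chi(H)}k^{-|S|}\leq W_{1/L}(H)\leq y^{r+1/2}$. In either case,
\begin{equation}\label{eq:sparse}
e(S)\leq(1+\delta)|S|+r+\tfrac12,\qquad\delta=\ln k/\ln y .
\end{equation}
Fix an integer $m\geq1$ with $\sqrt q\,(r+1)(1+\eps/(4\rho))^{-2m}\leq\eps/8$. Since $\delta\to0$, every ball of radius at most $m$ has excess at most $r$.

In particular, the neighbors of a node span at most $r+1<k-1$ edges. The complete graph on these $k$ neighbors splits into $k-1$ perfect matchings, so one of them contains no existing edge. This proves the second claim.

\emph{Step 2: balls of radius $m$ have spectral radius at most $\rho$.} The degrees in the core of such a ball satisfy $\sum_v(d_v-2)\leq2r$. Any three consecutive nodes of a non-backtracking walk are distinct. Hence the product of $d_v-1$ over them is at most $(1+2r/3)^3\leq q^{3/2}$. A non-backtracking random walk in the core thus follows any given walk of length $\ell$ with probability at least $cq^{-\ell/2}$, so there are $O(q^{\ell/2})$ such walks.

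The closed walks counted by the traces of powers of $B$ lie in the core. Therefore the matrix $B$ of the ball has spectral radius at most $\sqrt q$. By Proposition~\ref{pro:ihara}, $I-zA+z^2(D-I)$ is nonsingular for $0\leq z<1/\sqrt q$. By continuity from $z=0$, it is positive semidefinite at $z=1/\sqrt q$. This gives $A\preceq\sqrt q\,I+(D-I)/\sqrt q\preceq\rho I$.

\emph{Step 3: if $|S|\leq s$, the adjacency matrix $A_S$ of the induced subgraph has norm at most $\rho+\eps/4$.} Suppose not, and let $x\geq0$ be a unit eigenvector for the eigenvalue $\norm{A_S}$. By Step~2, $\norm{A_S}^{2m}x_v^2\leq(A_S^{2m})_{vv}\leq\rho^{2m}$. Hence $\norm x_\infty^2\leq(1+\eps/(4\rho))^{-2m}$. On each edge,
\[
2x_ux_v\leq\frac{x_u^2+x_v^2}{\sqrt q}+\Big(\sqrt q-\frac1{\sqrt q}\Big)\min\{x_u^2,x_v^2\}.
\]
Applying \eqref{eq:sparse} to the level sets of $x$, we obtain
\[
\sum_{uv}\min\{x_u^2,x_v^2\}=\int_0^{\norm x_\infty^2}e(\{v:x_v^2>z\})\,dz\leq1+\delta+(r+1)\norm x_\infty^2 .
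\]
Since $k/\sqrt q+\sqrt q-1/\sqrt q=\rho$, it follows that $\norm{A_S}\leq\rho+\sqrt q\,\delta+\eps/8$. This is a contradiction for large $N$.

\emph{Step 4: localization.} Let $f$ be a unit vector with $\sum_vf_v=0$. Set $\varphi_v=0$ if $|f_v|\leq s^{-1/2}$ and $\varphi_v=\pi/2$ if $|f_v|\geq\tau$, and interpolate linearly in $\ln|f_v|$ in between. Put $g_v=f_v\cos\varphi_v$ and $h_v=f_v\sin\varphi_v$. Then $\norm g_2^2+\norm h_2^2=1$ and $\norm g_\infty\leq\tau$. Both $h$ and $f-g$ are supported on at most $s$ nodes, and so $|\sum_vg_v|\leq\sqrt s$.

Using $|f_uf_v|\ln^2|f_u/f_v|\leq(|f_u|-|f_v|)^2\leq f_u^2+f_v^2$, we find
\[
|f^\top Af-g^\top Ag-h^\top Ah|\leq2\sum_{uv}|f_uf_v|\big(1-\cos(\varphi_u-\varphi_v)\big)\leq k\Big(\frac\pi{2\gamma}\Big)^2\leq\frac\eps4 .
\]
Now apply $\Lambda\leq\eps/4$ to $g$ and Step~3 to $h$. This gives $|f^\top Af|\leq\rho+3\eps/4+ks/n\leq\rho+\eps$.
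\end{pf}

In particular, Proposition~\ref{pro:walks} applies to every good graph. In such a graph, (I) terminates almost surely, and it selects any $j$ prescribed edges with probability at most $Cn^{-j}$.

\subsection{Effect of the three operations}

In this subsection $\G$ is good and $a\in[1/L,2/L]$. Let $Q(v)$ be the total weight of the patterns with at most $s$ nodes in which $v$ lies on a long thread. Expansion makes these patterns negligible.

\begin{lem}[Long threads]\label{lem:long}
For every node $v$, $Q(v)\leq C(1+yL^8Z')/n$. Moreover, $\sum_vQ(v)\leq C(1+Z')/L^2$.
\end{lem}

\begin{pf}
Let $v$ lie on a thread $T$ of $H$ with $\ell>L$ nodes. We reduce $H$ to a smaller graph $H^-$ and count the ways of recovering $H$, using Proposition~\ref{pro:walks}, (W1) and (W2). There are three cases.

\emph{Case 1: $T$ is a cycle component.} Let $H^-=H-T$, which may be empty. Then $W(H)=w\theta^\ell\psi(\ell)W(H^-)$. At most $Cq^\ell/n$ cycles of length $\ell$ pass through $v$. The contribution to $Q(v)$ is at most $CwL(1+Z)/n$, and the contribution to $\sum_vQ(v)$ is at most $C(1+Z)/L^2$.

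\emph{Case 2: $T$ is a path and $H^-=H-T$ is a pattern.} Here $\chi(H)=\chi(H^-)+1$ and $o(H^-)\leq o(H)+2$. Hence $W(H)\leq Cyw^{-2}\theta^\ell\psi(\ell)W(H^-)$. The thread, with its two attaching edges, is a non-backtracking walk of length $\ell+1$ with both ends in $H^-$. There are at most $Cq^\ell|H^-|^2/n$ such walks, and each has $\ell$ inner nodes. The contribution to $\sum_vQ(v)$ is at most $Cyw^{-2}L^2(s/n)Z'\leq CZ'/L^2$.

A prescribed $v$ splits the walk into two parts. One of them has length at least $L/2$ and must end in $H^-$. So at most $C\ell q^\ell|H^-|/n$ of the walks pass through $v$, and the contribution to $Q(v)$ is at most $Cyw^{-2}L^2Z'/n=CyL^8Z'/n$.

\emph{Case 3: both ends of $T$ are attached to the same node $z$, of degree three.} The third edge at $z$ leads through $j\geq0$ nodes of degree two to another branch node. Deleting $T$, $z$ and these $j$ nodes leaves a pattern $H^-$, and
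\[
W(H)\leq Cyw^{-1}\theta^{\ell+j}\psi(\ell)\psi(j)W(H^-).
\]
Given $v$, we choose the cycle, then $z$, then the path from $z$, in at most $C\ell q^{\ell+j}/n$ ways. If $v$ is not given, we choose the end of the path in $H^-$, the path, the cycle and $v$, in at most $C|H^-|\ell q^{\ell+j}/n$ ways. The contributions to both $Q(v)$ and $\sum_vQ(v)$ are at most $CyL^6Z'/n$.

Adding the three cases and using $Z\leq Z'$ and \eqref{eq:param} proves the lemma.
\end{pf}

\begin{lem}[Swaps]\label{lem:swap}
If $\G^+$ is the result of one swap attempt, then
\[
\Ex Z_a(\G^+)\leq Z_{a-1/(nL^2)}(\G)+C/n .
\]
\end{lem}

\begin{pf}
Identify a swap with its walk up to reversal. Each admissible swap is executed with probability $1/(nkq^2)$.

\emph{Step 1: following a pattern through a swap.} Fix an admissible swap $\omega=(u',u,v,v')$ with hub $e=uv$ and result $\G^\omega$. Identify $u'u$ with $u'v$, and $vv'$ with $uv'$. Contracting $e$ then gives the same multigraph in $\G$ and in $\G^\omega$.

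In either graph, the patterns for which $e$ is not a chord correspond bijectively to the nonempty subgraphs of this multigraph with minimum degree at least two. To invert the contraction, include $e$ exactly when both $u$ and $v$ carry other edges of the subgraph. We obtain a bijection $H\mapsto\omega H$ between these patterns of $\G$ and of $\G^\omega$. It preserves $\chi$ and $o$, and it changes the size by at most one. By (W2), $W(\omega H)\leq CW(H)$.

If neither $u$ nor $v$ lies on a long thread of $H$, then every long thread of $H$ is contained in a thread of $\omega H$. In this case (W1) gives $W(\omega H)\leq\theta^{|\omega H|-|H|}W(H)$.

It remains to account for the patterns $H'$ of $\G^\omega$ that have $e$ as a chord. For each of them, $H'+e=\omega H$ for a unique $H$. This $H$ meets $e$ and has $|H|\leq|H'|$, and $W(H')\leq(C/y)W(H)$ by (W3). A given $H$ meets the hubs of at most $C|H|$ swaps. Summing over admissible swaps, and using \eqref{eq:top} for patterns of size $s+1$, we get
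\begin{equation}\label{eq:swapsum}
\sum_\omega\big(Z(\G^\omega)-Z(\G)\big)\leq\sum_{|H|\leq s}W(H)\,\Gamma(H)+C\sum_vQ(v)+\frac{CZ'}y+C .
\end{equation}
Here $\Gamma(H)=\sum_\omega(\theta^{|\omega H|-|H|}-1)$, the sum being over the admissible swaps whose hub is not a chord of $H$.

\emph{Step 2: shrinking and growing.} If $|\omega H|<|H|$, then the walk can be oriented so that $u$ has degree two in $H$, the edges $u'u$ and $uv$ are in $H$, and $vv'$ is not. For each node $u$ of degree two there are at most $2(q-1)$ such swaps.

Call an edge outside $H$ \emph{obstructed} if it is a chord, or if it meets $H$ and lies in a triangle. Let $\mathrm{ob}(H)$ be the number of obstructed edges. Suppose that $u'u$ is in $H$, and that $uv$ is outside $H$ and not obstructed. Then each of the $q$ choices of $v'$ gives an admissible swap with $|\omega H|=|H|+1$. These swaps are all distinct, since $v\notin H$ fixes the orientation. A node $u$ of degree $i$ in $H$ supplies $i(k-i)q$ of them, less at most $C$ for each obstructed edge at $u$.

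Apart from these obstruction terms, a node of degree two therefore contributes to $\Gamma(H)$ at most
\[
2(q-1)\big[(\theta^{-1}-1)-q(1-\theta)\big]=-2q(q-1)(1-\theta)(1-e^{-a})\leq-c/L .
\]
A node of degree strictly between $2$ and $k$ contributes at most $-c$, and a node of degree $k$ contributes at most $0$. Since $|H|\leq n/2$ and $\lambda_2\geq c$, at least $c|H|$ nodes have degree less than $k$ in $H$. Thus
\[
\Gamma(H)\leq-c|H|/L+C\,\mathrm{ob}(H).
\]

\emph{Step 3: obstructed edges.} Given an obstructed edge, add to $H$ that chord, or a triangle through that edge. Each resulting pattern $H^+$ arises in at most $C|H^+|$ ways. By (W3) and \eqref{eq:top},
\[
\sum_{|H|\leq s}W(H)\,\mathrm{ob}(H)\leq C(Z'+1)/y .
\]
By Lemma~\ref{lem:long} and $y\geq cL^3$, the right side of \eqref{eq:swapsum} is now at most $-cZ'/L+C$. Dividing by $nkq^2$ and applying \eqref{eq:convex} completes the proof.
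\end{pf}

\begin{lem}[Attacks]\label{lem:attack}
Let $\G^+$ be the result of any one attack and its repair, and let $\kappa=\Upsilon/(2nL^2)$. Then
\[
\Ex Z_a(\G^+)\leq Z_{a+\kappa}(\G)+\kappa .
\]
\end{lem}

\begin{pf}
We show that $\Ex Z(\G^+)\leq Z+CyL^8(1+Z')/n$. This suffices by \eqref{eq:convex}, because $CyL^8/n\leq\kappa$.

\emph{Removal of a node $v$.} A pattern of $\G^+$ without new edges is a pattern of $\G$ avoiding $v$, with the same weight. A pattern $H'$ with $j\geq1$ new edges has a \emph{parent} $H$ in $\G$, obtained by rerouting these edges through $v$. In $H$ the node $v$ has degree $2j$, and $|H|=|H'|+1$. Once the matching is drawn, each parent has at most one child. Parents of size $s+1$ contribute at most $CN^{-2}$ in total, by \eqref{eq:top}.

If $j\geq2$, then $\chi(H')\leq\chi(H)-1$ and $o(H')\geq o(H)$, so $W(H')\leq(C/y)W(H)$. If $j=1$, then $\chi$ and $o$ are unchanged. In this case $W(H')=W(H)/\theta$ when the thread through $v$ is not long, and $W(H')\leq2W(H)/\theta$ when it is.

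Suppose first that $v$ lies in no triangle. Two given neighbors of $v$ are then matched with probability exactly $1/q$, and $1/(q\theta)\leq1$. So the expected weight of the child of $H$ is at most $W(H)$, or $2W(H)$ if $v$ is on a long thread of $H$. All patterns through $v$ disappear, and hence
\[
\Ex Z(\G^+)\leq Z+Q(v)+CN^{-2}.
\]
Lemma~\ref{lem:long} gives the claim.

Suppose next that $v$ lies in a triangle $\Delta$. A parent $H$ with $j=1$ cannot contain $\Delta$, because adjacent neighbors are never matched. By (W3), its child weighs at most $(C/y)W(H\cup\Delta)$, and at most $8$ patterns $H$ give the same union. So all the children together weigh at most $C/y$ times the total weight of the patterns through $v$ with at most $s+3$ nodes. Those with at most $s$ nodes disappear from $Z$, and the others are covered by \eqref{eq:top}. Thus $Z(\G^+)\leq Z+CN^{-2}$.

\emph{Insertion of a node $x$.} Since $s_{n+1}\leq s+1$, the patterns avoiding $x$ contribute at most $Z+N^{-2}$. Let $H'$ be a pattern through $x$ with at most $s+1$ nodes. Form a subgraph $F$ of $\G$ by deleting $x$ and restoring each selected edge whose two ends are both joined to $x$ in $H'$. Let $p$ be the number of restored edges. Call the remaining $m$ neighbors of $x$ in $H'$ \emph{terminals}. The graph $F$, with its restored edges and terminals marked, determines $H'$. A given marking is realized with probability at most $Cn^{-(p+m)}$.

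The graph $F$ has no isolated node, and all its leaves are terminals. Let $K$ be its core, possibly empty, and let $h=|F|-|K|$. Let $\nu$ be the number of components of $F$ that are trees, and put $j=p+m-\nu$. Each tree component has at least two terminals, so $j\geq1$ and $p+m\leq2j$. Counting edges and nodes gives $\chi(H')=\chi(K)+j-1$. A cycle component of $K$ remains one in $H'$ unless its component in $F$ carries a mark, so $o(H')\geq o(K)-2j$.

All but boundedly many threads of $H'$ are threads of $K$. Also, $H'$ has at least $h-C$ more nodes of degree two than $K$. By (W2),
\[
W(H')\leq CW(K)\,y^{j-1}w^{-2j}(\theta e^{-4/L})^h .
\]

To recover the marked graph $F$ from $K$, first choose one terminal in each tree component. Then reach each other terminal by a path, possibly of length zero, from the part already built. Finally choose the restored edges. For given $h,p,m,\nu$ there are at most $Cn^\nu q^h[(|K|+h)(h+1)]^j$ possibilities. The expected weight arising from $K$ is therefore at most a sum, over boundedly many triples $(p,m,\nu)$, of
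\[
\frac{CW(K)}y\sum_{0\leq h\leq s-|K|}e^{-2h/L}\Big[\frac{yL^6(|K|+h)(h+1)}n\Big]^j\leq\frac{CL^9(|K|+1)W(K)}n .
\]
In the last step we used $yL^6(|K|+h)/n\leq L^{-4}$ in $j-1$ of the factors. Summing over $K$ gives at most $CL^9(1+Z')/n$, and $L^9\leq yL^8$.
\end{pf}

\subsection{Return toward the uniform distribution}

Lemmas~\ref{lem:swap} and~\ref{lem:attack} control $Z$ while the graph is typical. To show that it stays typical, we measure the bias of its distribution. Let $P$ be the transition matrix of one swap attempt on $\Omega_n$. It is symmetric, because the swap $(u',u,v,v')$ is undone by $(u',v,u,v')$. It is positive semidefinite, because an attempt does nothing with probability at least $1/2$. With norms and inner products taken in $L^2(\pi_n)$, put $\Dir(f)=\langle f,(I-P)f\rangle$. Then
\begin{equation}\label{eq:contract}
\norm{Pf}^2\leq\norm f^2-\Dir(f).
\end{equation}

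\begin{lem}[Logarithmic Sobolev inequality on good graphs]\label{lem:lsi}
Let $f\geq0$ be supported on good graphs, with $\Ex_{\pi_n}f\leq1$. Then
\[
\norm f^2\ln\norm f^2\leq CnL^3\,\Dir(f)+CL^7\norm f^2 .
\]
\end{lem}

\begin{pf}
Call a path $x_1,\ldots,x_L$ with distinct nodes \emph{clean} if the edges meeting it form a tree. Call a non-backtracking walk $x_0,\ldots,x_{L+1}$ clean if $x_1,\ldots,x_L$ is a clean path. An ordered pair of directed edges is \emph{linked} if at least half of the non-backtracking walks of length $L+1$ from the first edge to the second are clean. The \emph{switch} of the pair $(x_0x_1,\,x_Lx_{L+1})$ replaces these edges by $x_0x_L$ and $x_1x_{L+1}$.

\emph{Step 1: in a good graph, the fraction of unlinked pairs is at most $CL^6/n$.} Let $X=\sum q^{-|Y|}$, summed over the cycles $Y$ of length at most $L+1$. The cycles through one node contribute at most $1$ to $X$. Indeed, a non-backtracking random walk from that node begins by tracing $Y$ with probability at least $q^{-|Y|}$, and these events are disjoint.

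If $X\geq2L^2$, we can choose $L$ disjoint cycles one after another, with at least $X/2$ of the sum available at each choice. Their union is a pattern with at most $s$ nodes. Hence
\[
\Big(\frac{wX}{4L}\Big)^L\leq Z_{1/L}\leq y^{r+1/2}\leq e^{CL}.
\]
In all cases, then, $X\leq CL^4$.

If a walk is not clean, then $x_1,\ldots,x_L$ repeats a node, has a chord, or has two nodes with a common outside neighbor. In each case a stretch of the walk runs along a cycle $Y$ of length at most $L+1$ and visits all but at most one of its nodes. So the number of unclean walks is at most $\sum_YCL|Y|q^{L-|Y|}\leq CL^6q^L$. By Proposition~\ref{pro:walks}, each unlinked pair accounts for at least $cq^L/n$ of them. There are $(kn)^2$ pairs in all, and the claim follows.

\emph{Step 2: switches of linked pairs are simulated by swaps.} A \emph{decorated graph} is any graph in $\Omega_n$ together with a clean path $x_1,\ldots,x_L$ and, for each $i$, a neighbor $z_i$ of $x_i$ off the path. The swap $(z_i,x_i,x_{i+1},z_{i+1})$ is admissible, and it keeps the path clean. If we also exchange the marks $z_i$ and $z_{i+1}$, it becomes an involution on the set of decorated graphs. A fixed sequence of $2L-3$ such involutions exchanges $z_1$ with $z_L$ and restores all the other marks. This performs the switch of $(z_1x_1,\,x_Lz_L)$.

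Apply the Cauchy--Schwarz inequality along this sequence and sum over all decorated graphs. A linked pair in a good graph extends to at least $c(q(q-1))^L/n$ decorations. A given swap at a given index extends to at most $C(q(q-1))^L$ decorations. Since the involutions are bijections,
\begin{equation}\label{eq:compare}
\sum_{\G\text{ good}}\pi_n(\G)\sum_{\text{linked pairs}}\big(f(\G)-f(\G^{\rm sw})\big)^2
\leq CnL^2\sum_\G\pi_n(\G)\sum_\omega\big(f(\G)-f(\G^\omega)\big)^2\leq Cn^2L^2\,\Dir(f),
\end{equation}
where $\G^{\rm sw}$ denotes the switched graph.

\emph{Step 3: comparison with permutations.} For an ordering $\sigma$ of the half-edges, let $\phi(\sigma)$ be the value of $f$ on the resulting graph if it is simple, and $0$ otherwise. Let $p_0\geq c$ be the probability that it is simple. Then $\Ex\phi^2=p_0\norm f^2$ and $\Ex\phi\leq1$, with $(\Ex\phi)^2\leq p_0$. Jensen's inequality gives
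\[
\Ent(\phi^2)\geq\Ex\phi^2\,\ln\frac{\Ex\phi^2}{(\Ex\phi)^2}\geq p_0\norm f^2\ln\norm f^2 .
\]

Exchanging two random positions switches a uniformly random pair of directed edges, or leaves the graph unchanged if both positions belong to one edge. By symmetry, $\Ex(\phi(\sigma)-\phi(\sigma'))^2$ is twice its part on the event $\phi(\sigma)>\phi(\sigma')$. On this event $\sigma$ gives a good graph, and the square is at most $\phi(\sigma)^2$. Using \eqref{eq:compare} for linked pairs and Step~1 for the others,
\[
\Ex(\phi(\sigma)-\phi(\sigma'))^2\leq CL^2\,\Dir(f)+CL^6\norm f^2/n .
\]
Proposition~\ref{pro:perm}(ii), with $m=kn$, completes the proof.
\end{pf}

\subsection{Proof of Theorem~\ref{thm:main}}

We may assume $R\leq N^{r+1}$, since otherwise the statement is vacuous. The run then has at most $RN$ swap attempts and at most $(RN+N)/\Upsilon$ attacks, so it has at most $N^C$ steps. After each attack we renumber the nodes $1,\ldots,n(t)$, preserving their order. Put
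\[
a(t)=\frac2L-\frac{b(t)}{n(t)L^2}\in\Big[\frac1L,\frac2L\Big],\qquad M(t)=Z_{a(t)}(\G(t)).
\]
Let $t^\star$ be the first step at which $\G(t)$ is not typical or $M(t)>y^{r+1/2}$. Before $t^\star$ the graph is good. By Lemma~\ref{lem:spectrum}, it then satisfies the spectral bound and the next operation can be carried out. It therefore suffices to bound the probability that $t^\star$ occurs during the run. We treat its two causes separately.

\emph{The potential rarely becomes large.} Let $t<t^\star$ and $n=n(t)$. Condition on the past and on the attacker's decision, which together determine $a(t+1)$.

At a swap attempt, $b/n$ decreases by at most $1/n$. Hence $a(t+1)-1/(nL^2)\leq a(t)$. Since $Z_a$ is nondecreasing in $a$, Lemma~\ref{lem:swap} with $a=a(t+1)$ shows that $M$ increases in expectation by at most $C/n$.

At an attack, $b/n$ increases by at least $(\Upsilon-1)/(n+1)\geq\Upsilon/(2n)$. Hence $a(t+1)+\kappa\leq a(t)$, and Lemma~\ref{lem:attack} shows that $M$ increases in expectation by at most $\kappa$.

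Along any run, the terms $C/n$ add up to at most $CR$. The ratio $b/n$ stays in $[0,1]$ and its decreases add up to at most $R$, so the terms $\kappa$ add up to at most $R+1$. A uniformly random regular graph is connected with probability tending to one, so the initial law has density at most $2$ with respect to $\pi_{n(0)}$. Thus $\Ex M(0)\leq C$ by Lemma~\ref{lem:typical}. Stopping at $t^\star$ or at the end of the run, and applying Markov's inequality, we obtain
\begin{equation}\label{eq:first}
\pr\big(t^\star\text{ occurs and }M(t^\star)>y^{r+1/2}\big)\leq CR\,y^{-r-1/2}.
\end{equation}

\emph{The graph rarely becomes atypical.} The \emph{class} of a history at step $t$ is the triple $\xi=(n(t),t_0,b(t_0))$. Here $t_0\leq t$ is the last step produced by an attack, or $0$ if there is none. There are at most $N^C$ classes. The pair $(t,\xi)$ determines $n=n(t)$ and $b=b(t)$. Define
\[
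f_{t,\xi}(\G)=\frac{\pr(\text{the run reaches step }t,\ t\leq t^\star,\ \text{the class is }\xi,\ \G(t)=\G)}{\pi_n(\G)} .
\]
With $U(n)=nL^8/\Upsilon\geq L^8$, we claim that
\begin{equation}\label{eq:density}
\ln\norm{f_{t,\xi}}^2\leq U(n)+L^2b/\Upsilon .
\end{equation}
This holds at $t=0$, and we proceed by induction.

A swap attempt does not change the class. The attacker decides on it before its outcome is drawn, so $f_{t+1,\xi}\leq Pg$, where $g$ is the restriction of $f_{t,\xi}$ to good graphs. If $\ln\norm g^2\leq U(n)$, then \eqref{eq:density} at $t+1$ follows from \eqref{eq:contract}. Otherwise Lemma~\ref{lem:lsi} gives
\[
\frac{\Dir(g)}{\norm g^2}\geq\frac{U(n)-CL^7}{CnL^3}\geq\frac{L^2}\Upsilon .
\]
By \eqref{eq:contract}, the logarithm of the squared norm then drops by at least $L^2/\Upsilon$. This pays for the decrease of $b$.

A class created by an attack receives its mass from at most $N^C$ classes, all with backlog smaller by $\Upsilon$. An attack and its repair alter boundedly many edges, so each graph has at most $N^C$ possible predecessors and successors. By Proposition~\ref{pro:pairing}, $|\Omega_{n\pm1}|\leq N^C|\Omega_n|$. The Cauchy--Schwarz inequality therefore bounds the new squared norm by $N^C$ times the largest of the old ones, whatever the attacker's strategy. Meanwhile the right side of \eqref{eq:density} increases by at least $L^2-1\geq C\ln N$. This proves the claim.

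Since $b\leq n$, \eqref{eq:density} gives $\norm{f_{t,\xi}}\leq e^{U(n)}$. Also $s_n/L\geq LU(n)/2$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:typical},
\begin{equation}\label{eq:second}
\pr\big(t^\star\text{ occurs and }\G(t^\star)\text{ is not typical}\big)\leq\sum_{t,\xi}Ce^{U(n)-cLU(n)}\leq N^Ce^{-cL^9}\leq y^{-r-1/2}.
\end{equation}
Adding \eqref{eq:first} and \eqref{eq:second}, and recalling that $y=\Upsilon/L^{20}$, proves Theorem~\ref{thm:main}. \qed

\section{Resilience against attacks}\label{sec:resilience}

\subsection{Three attack scenarios}

\begin{cor}\label{cor:scenarios}
Fix an even $k\geq4$ and $\eps>0$. Run the SAP-REG Protocol from a uniformly random connected $k$-regular graph on $N$ nodes, with each attack repaired before the next step. In each of the following scenarios, with probability $1-o(1)$ uniformly over the attacker's strategy, $\lambda_2(t)\geq k-2\sqrt{k-1}-\eps$ at every step.
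\begin{itemize}
\item[(i)] \emph{(Fast depletion)} One node is removed after every $\Upsilon=\lceil\ln^{64}N\rceil$ swap attempts, until only $\Upsilon$ nodes remain.
\item[(ii)] \emph{(Sustained churn)} For a fixed $0<\alpha<1$, an $\lceil N^\alpha\rceil$-limited attacker removes and inserts nodes for $N^{\alpha r}$ rounds.
\item[(iii)] \emph{(Slow depletion)} For a fixed integer $j\geq1$ and a fixed $\alpha$ with $2/(2r+1)<\alpha<1$, one node is removed every $j$ rounds, until $\lceil N^\alpha\rceil$ nodes remain.
\end{itemize}
\end{cor}

\begin{pf}
In (i) the run lasts at most $\sum_{n=2}^N\Upsilon/n\leq\Upsilon\ln N$ rounds. Since $r\geq1$, the failure probability is $O(\Upsilon^{-1/2}\ln^{31}N)=O(1/\ln N)$. In (ii) it is at most $N^{-\alpha/2+o(1)}$. In (iii) the attacker is $\lceil N^\alpha\rceil$-limited and $R\leq jN$, so the failure probability is at most $N^{1-\alpha(r+1/2)+o(1)}$.
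\end{pf}

Scenario (iii) is the asymptotic counterpart of the experiment in~\cite{zhao}, where $k=50$ and hence $r=9$. It covers the Fiedler-vector attack used there, as well as every other rule for choosing victims.

\begin{rem}
Of any two disjoint nonempty sets of nodes, the smaller contains a node with at least $\lambda_2/2$ neighbors outside it. So whenever the bound of Theorem~\ref{thm:main} holds, the graph is $\lceil(k-2\sqrt{k-1}-\eps)/2\rceil$-robust in the sense of resilient consensus~\cite{leblanc}.
\end{rem}

\subsection{Comparison with earlier guarantees}

The connectivity level cannot be improved for $k$-regular graphs~\cite{nilli}. Nor can $\eps$ be dropped: the initial random graph already has $\lambda_2<k-2\sqrt{k-1}$ with probability bounded away from zero~\cite{hmy}. The attack rate in scenario (i) is within a polylogarithmic factor of removing the entire network in one round.

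Compared with DEX~\cite{dex}, which faces the same kind of attacker, Theorem~\ref{thm:main} replaces a constant spectral gap by the asymptotically optimal one. It also keeps all degrees equal to $k$, and it repairs a removal among the $k$ former neighbors alone. In exchange, our guarantee is probabilistic, has a finite horizon, and needs background swaps, whereas the expansion in DEX is deterministic.

Compared with~\cite{augustine,cruciani}, the attacker is fully informed, the tolerated rate has the same form $n/\operatorname{polylog}N$, and no agent is left outside the expander. Those works, however, allow many agents to crash simultaneously, which our model does not.

\begin{rem}
The model allows long bursts without swaps, but one should not expect pairing alone to suffice. This is easy to see in the variant that starts from the pairing model, permits loops and parallel edges, and makes no swaps. Let the attacker fix a node $u$ and always remove the neighbor on the first half-edge of $u$ that is not in a loop. Given the loops at $u$, the rest of the pairing stays uniform, by symmetry among the half-edges of the other nodes. Each removal thus creates a new loop at $u$ with probability at least $c/n$. As $\sum c/n$ diverges, $u$ is isolated with probability $1-o(1)$ by the time only $o(N)$ nodes remain.
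\end{rem}

\section{Conclusions}\label{sec:conclusions}

Starting from a random regular graph of fixed even degree, and with attacks repaired one at a time, random swaps and random pairing hold the algebraic connectivity within $\eps$ of its asymptotic optimum against a fully informed attacker. Polylogarithmically many swap attempts per attack are enough, over the horizon given in Theorem~\ref{thm:main}.

The result is asymptotic. The exponents of $\ln N$ have not been optimized, and the bounds say nothing about networks of the size simulated in~\cite{zhao}. The analysis uses the pairing repair in an essential way, so it does not cover the edge-addition rules or the uncoordinated protocol of that paper. It remains open to find the smallest number of swaps per attack that suffices, to treat odd degrees, and to handle simultaneous crashes of adjacent agents.

\begin{thebibliography}{99}
\bibitem{allenzhu} Z.~Allen-Zhu, A.~Bhaskara, S.~Lattanzi, V.~Mirrokni, and L.~Orecchia, ``Expanders via local edge flips,'' in \emph{Proc. SODA}, 2016.
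\bibitem{alon} N.~Alon, ``Explicit expanders of every degree and size,'' \emph{Combinatorica}, vol.~41, 2021.
\bibitem{augustine} J.~Augustine, G.~Pandurangan, P.~Robinson, S.~Roche, and E.~Upfal, ``Enabling robust and efficient distributed computation in dynamic peer-to-peer networks,'' in \emph{Proc. FOCS}, 2015.
\bibitem{bass} H.~Bass, ``The Ihara--Selberg zeta function of a tree lattice,'' \emph{Internat. J. Math.}, vol.~3, 1992.
\bibitem{bollobas} B.~Bollob\'as, ``A probabilistic proof of an asymptotic formula for the number of labelled regular graphs,'' \emph{European J. Combin.}, vol.~1, 1980.
\bibitem{cdg} C.~Cooper, M.~Dyer, and C.~Greenhill, ``Sampling regular graphs and a peer-to-peer network,'' \emph{Combin. Probab. Comput.}, vol.~16, 2007.
\bibitem{cdgh} C.~Cooper, M.~Dyer, C.~Greenhill, and A.~Handley, ``The flip Markov chain for connected regular graphs,'' \emph{Discrete Appl. Math.}, vol.~254, 2019.
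\bibitem{cruciani} A.~Cruciani, ``Maintaining a bounded degree expander in dynamic peer-to-peer networks,'' arXiv:2506.17757, 2025.
\bibitem{ims} H.~L.~Cycon, R.~G.~Froese, W.~Kirsch, and B.~Simon, \emph{Schr\"odinger Operators}. Springer, 1987.
\bibitem{dsc} P.~Diaconis and L.~Saloff-Coste, ``Logarithmic Sobolev inequalities for finite Markov chains,'' \emph{Ann. Appl. Probab.}, vol.~6, 1996.
\bibitem{feder} T.~Feder, A.~Guetz, M.~Mihail, and A.~Saberi, ``A local switch Markov chain on given degree graphs with application in connectivity of peer-to-peer networks,'' in \emph{Proc. FOCS}, 2006.
\bibitem{friedman} J.~Friedman, ``A proof of Alon's second eigenvalue conjecture and related problems,'' \emph{Mem. Amer. Math. Soc.}, vol.~195, 2008.
\bibitem{giakkoupis} G.~Giakkoupis, ``Expanders via local edge flips in quasilinear time,'' in \emph{Proc. STOC}, 2022.
\bibitem{gotte} T.~G\"otte, V.~Ravindran Vijayalakshmi, and C.~Scheideler, ``Always be two steps ahead of your enemy,'' in \emph{Proc. IPDPS}, 2019.
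\bibitem{hmy} J.~Huang, T.~McKenzie, and H.-T.~Yau, ``Ramanujan property and edge universality of random regular graphs,'' arXiv:2412.20263, 2024.
\bibitem{lawsiu} C.~Law and K.-Y.~Siu, ``Distributed construction of random expander networks,'' in \emph{Proc. INFOCOM}, 2003.
\bibitem{leblanc} H.~J.~LeBlanc, H.~Zhang, X.~Koutsoukos, and S.~Sundaram, ``Resilient asymptotic consensus in robust networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~31, 2013.
\bibitem{leeyau} T.-Y.~Lee and H.-T.~Yau, ``Logarithmic Sobolev inequality for some models of random walks,'' \emph{Ann. Probab.}, vol.~26, 1998.
\bibitem{lp} E.~Lubetzky and Y.~Peres, ``Cutoff on all Ramanujan graphs,'' \emph{Geom. Funct. Anal.}, vol.~26, 2016.
\bibitem{ms} P.~Mahlmann and C.~Schindelhauer, ``Peer-to-peer networks based on random transformations of connected regular undirected graphs,'' in \emph{Proc. SPAA}, 2005.
\bibitem{nilli} A.~Nilli, ``On the second eigenvalue of a graph,'' \emph{Discrete Math.}, vol.~91, 1991.
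\bibitem{dex} G.~Pandurangan, P.~Robinson, and A.~Trehan, ``DEX: self-healing expanders,'' \emph{Distrib. Comput.}, vol.~29, 2016.
\bibitem{talagrand} M.~Talagrand, ``Concentration of measure and isoperimetric inequalities in product spaces,'' \emph{Publ. Math. IH\'ES}, vol.~81, 1995.
\bibitem{yes} A.~Y.~Yaz{\i}c{\i}o\u{g}lu, M.~Egerstedt, and J.~S.~Shamma, ``Formation of robust multi-agent networks through self-organizing random regular graphs,'' \emph{IEEE Trans. Netw. Sci. Eng.}, vol.~2, 2015.
\bibitem{zhao} W.~Zhao, D.~Deplano, Z.~Li, A.~Giua, and M.~Franceschelli, ``Algebraic connectivity control and maintenance in multi-agent networks under attack,'' arXiv:2406.18467, 2024.
\end{thebibliography}

\end{document}
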